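# A SHORT ERROR ANALYSIS OF LEAST SQUARES SOLUTIONS COMPUTED VIA RANK-REVEALING DECOMPOSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro-González, Ceballos, Dopico, and Molera analyzed the computation of the minimum 2-norm solution $x_0$ of $\min_x\|b-Ax\|_2$ from an accurate rank-revealing decomposition $A=XDY$. Assuming that $X$ and $Y$ are sufficiently well conditioned for the unit roundoff $\mathtt u$, they proved that the backward error in each factor is small. They also proved that, to first order and up to dimensional factors, the relative forward error is at most $\mathtt u\,(\kappa_2(Y)+\kappa_2(X)\|A^\dagger\|_2\|b\|_2/\|x_0\|_2)$. Their proof rests on a multiplicative perturbation theory for the Moore–Penrose pseudo-inverse. We prove the same theorem, for matrices of any shape and any positive rank, without that theory. Apart from the textbook backward errors of the individual solves, the proof needs one elementary estimate for a matrix of full column rank, applied to $X$ and to $Y^*$. It gives a finite error bound whose first order constants are no larger than the original ones.

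**Key words.** least squares problems, rank-revealing decompositions, rounding error analysis, accurate solutions

**AMS subject classifications.** 65F20, 65F35, 65G50, 15A09

## 1. Introduction

Least squares (LS) problems $\min_x\|b-Ax\|_2$ with Cauchy, Vandermonde, or graded matrices are often so ill conditioned that backward stability guarantees no correct digits. For many such matrices one can nevertheless compute an accurate *rank-revealing decomposition* (RRD) $A=XDY$, with $D$ diagonal and $X$, $Y$ well conditioned [3]. Dopico and Molera [4] used RRDs to solve nonsingular linear systems. The accuracy obtained in this way was later called *inverse-equivalent* by Ye [7].

The extension to LS problems is due to Castro-González, Ceballos, Dopico, and Molera [1]. Their algorithm solves successively with $X$, $D$, and $Y$. Their main result [1, Theorem 5.2] assumes an accurate RRD and that $\mathtt u\,\kappa_2(X)$ and $\mathtt u\,\kappa_2(Y)$ are small enough in terms of the dimensions. It gives backward errors in the three factors and, for $x_0\neq0$, the bound

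$$
\frac{\|\widehat x_0-x_0\|_2}{\|x_0\|_2}\le \mathtt u\,q(m,n)\left(\kappa_2(Y)+\kappa_2(X)\frac{\|A^\dagger\|_2\|b\|_2}{\|x_0\|_2}\right)+O(\mathtt u^2). \tag{1.1}
$$

Here $x_0$ and $\widehat x_0$ are the exact and computed minimum 2-norm solutions, and $q$ grows slowly with the dimensions.

The difficulty is to keep $\kappa_2(A)$ out of (1.1). In [1], the errors in the factors are rewritten as a multiplicative perturbation $\widetilde A=(I+E)A(I+F)$. Identities for the projectors onto the row and column spaces of $A$ and $\widetilde A$ lead to a formula for $\widetilde A^\dagger$, which is then expanded and estimated. This takes six statements: Lemmas 2.1 and 3.1, Theorem 3.2, Corollary 3.3, and Theorems 4.1 and 4.2. The later paper [2] extends that theory to perturbations of any size, again through formulas involving projectors. We know of no other published route to (1.1).

Our proof does not compare $\widetilde A^\dagger$ with $A^\dagger$. It inserts one vector between $x_0$ and $\widehat x_0$: the vector $w$ that would result if the solves with $D$ and $Y$ were done exactly, with the exact factors.

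1. The vector $w$ solves an LS problem with the *exact* matrix $A$ and a slightly changed right-hand side, because $Y^\dagger D^{-1}=A^\dagger X$. This gives the second term of (1.1).
2. The vectors $w$ and $\widehat x_0$ are minimum 2-norm solutions of two nearby, well conditioned underdetermined systems. This gives the first term.

Both comparisons use the same consequence of the normal equations, Lemma 3.1 below. That lemma is of a classical kind. Its orthogonal splitting and its constant $\sqrt2$ go back to Wedin [6], and the orthogonality relation in its proof is a full rank, vector version of [1, Lemma 3.1(a)]. Our contribution is the reduction of the whole perturbation analysis to this estimate, which we prove in full. The only rounding error results we quote are the three from [5] that are also quoted in [1]. None of them involves $\kappa_2(A)$ or $\kappa_2(D)$.

Section 2 fixes notation and states the quoted results. Section 3 contains the perturbation argument. Section 4 states the algorithm and proves the main theorem, and Section 5 concludes.

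## 2. Preliminaries and basic facts

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa_2(M)=\|M\|_2\|M^\dagger\|_2$. Absolute values of matrices, and inequalities between them, are entrywise.

For every matrix $M$, the minimum 2-norm solution of $\min_x\|v-Mx\|_2$ is $M^\dagger v$. It satisfies the normal equations $M^*(v-MM^\dagger v)=0$. We also use $(M^*)^\dagger=(M^\dagger)^*$, together with $M^\dagger M=I$ for full column rank and $MM^\dagger=I$ for full row rank.

An RRD of $A\in\mathbb C^{m\times n}$ is a factorization $A=XDY$ in which $X\in\mathbb C^{m\times r}$, $D\in\mathbb C^{r\times r}$, and $Y\in\mathbb C^{r\times n}$ all have rank $r\ge1$, and $D$ is diagonal. The conditioning of $X$ and $Y$ will enter only through explicit hypotheses. Since $X$ is injective and $DY$ is surjective, $x$ minimizes $\|v-XDYx\|_2$ exactly when $Yx=D^{-1}X^\dagger v$. Taking the shortest such $x$ gives

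$$
A^\dagger=Y^\dagger D^{-1}X^\dagger,\qquad\text{and hence}\qquad A^\dagger X=Y^\dagger D^{-1}. \tag{2.1}
$$

**Definition 2.1** ([1, 3]). *Computed factors $\widehat X,\widehat D,\widehat Y$ form an accurate RRD of $A=XDY$ if*

$$
\|\widehat X-X\|_2\le \mathtt u p\,\|X\|_2,\qquad |\widehat D-D|\le \mathtt u p\,|D|,\qquad \|\widehat Y-Y\|_2\le \mathtt u p\,\|Y\|_2, \tag{2.2}
$$

*where $p=p(m,n)$ is bounded by a polynomial of low degree and*

$$
\max\{\kappa_2(X),\kappa_2(Y)\}\,\mathtt u p<1/2. \tag{2.3}
$$

We use the standard model of floating point arithmetic, without overflow or underflow. Put $\widetilde\gamma_k=ck\mathtt u/(1-ck\mathtt u)$, where $ck\mathtt u<1$ is understood. We fix a small integer constant $c\ge1$ for which the following three results hold. As in [1], we use them for complex data, which affects only the value of $c$; see [5, Section 3.6].

**(B1)** [5, Theorem 20.3]. Let $M\in\mathbb C^{m\times r}$ have rank $r$. The solution of $\min_x\|v-Mx\|_2$ computed by Householder QR factorization exactly solves $\min_x\|(v+\Delta v)-(M+\Delta M)x\|_2$, where $\|\Delta v\|_2\le\widetilde\gamma_{mr}\|v\|_2$ and $\|\Delta M(:,j)\|_2\le\widetilde\gamma_{mr}\|M(:,j)\|_2$ for all $j$.

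**(B2)** [5, Lemma 3.5]. Let $M$ be diagonal and nonsingular. The solution of $Mx=v$ computed by division exactly solves $(M+\Delta M)x=v$, where $|\Delta M|\le\widetilde\gamma_1|M|$.

**(B3)** [5, Theorem 21.4]. Let $M\in\mathbb C^{r\times n}$ have rank $r$, with $\|\,|M^\dagger|\,|M|\,\|_2\,rn\,\widetilde\gamma_n<1$. The solution of $Mx=v$ computed by the Q method, that is, by Householder QR factorization of $M^*$, is the minimum 2-norm solution of $(M+\Delta M)x=v$, where $\|\Delta M(j,:)\|_2\le\widetilde\gamma_{nr}\|M(j,:)\|_2$ for all $j$.

## 3. Perturbation results

### 3.1. Perturbation of one factor

The following lemma measures the change in a full rank LS solution after multiplication by the coefficient matrix.

**Lemma 3.1.** *Let $M$ have full column rank, and let $\widetilde M=M+\delta M$ with $\|\delta M\|_2\|M^\dagger\|_2\le\theta<1$. Then $\widetilde M$ has full column rank, and*

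$$
\|M\widetilde M^\dagger\|_2\le\frac1{1-\theta},\qquad \|M(\widetilde M^\dagger-M^\dagger)\|_2\le\frac{\sqrt2\,\theta}{1-\theta}.
$$

*Proof.* Every vector $y$ equals $M^\dagger My$, so

$$
\|\delta M\,y\|_2\le\theta\|My\|_2\qquad\text{and}\qquad(1-\theta)\|My\|_2\le\|\widetilde My\|_2. \tag{3.1}
$$

In particular, $\widetilde M$ has full column rank. Given $v$, put $z=\widetilde M^\dagger v$ and write $v=\widetilde Mz+s$. Then $\widetilde M^*s=0$, so $\|\widetilde Mz\|_2^2+\|s\|_2^2=\|v\|_2^2$. The first bound follows from (3.1) with $y=z$.

Now take $y=M^\dagger v-z$. The normal equations for $M$ and the relation $M^*s=-(\delta M)^*s$ give

$$
M^*My=M^*(v-Mz)=M^*\,\delta M\,z-(\delta M)^*s.
$$

Multiplying by $y^*$ and using (3.1), we get $\|My\|_2^2\le\theta\|My\|_2(\|Mz\|_2+\|s\|_2)$. Therefore

$$
\|My\|_2\le\frac{\theta}{1-\theta}\big(\|\widetilde Mz\|_2+\|s\|_2\big)\le\frac{\sqrt2\,\theta}{1-\theta}\|v\|_2.\qquad\square
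$$

### 3.2. Perturbation of all the factors

We now carry out the two comparisons described in the Introduction.

**Theorem 3.2.** *Let $A=XDY$ be an RRD and let $b\in\mathbb C^m$. Suppose that*

$$
\|\widetilde X-X\|_2\le\alpha\|X\|_2,\quad \|\widetilde Y-Y\|_2\le\beta\|Y\|_2,\quad |\widetilde D-D|\le\rho|D|,\quad \|\widetilde b-b\|_2\le\epsilon\|b\|_2, \tag{3.2}
$$

*where*

$$
\alpha\,\kappa_2(X)<1,\qquad\beta\,\kappa_2(Y)<1,\qquad\rho<1. \tag{3.3}
$$

*Define*

$$
\xi=\frac{\epsilon+\sqrt2\,\alpha\,\kappa_2(X)}{1-\alpha\,\kappa_2(X)},\qquad
\eta=\left(\sqrt2\,\beta+\frac{\rho}{1-\rho}\right)\frac{\kappa_2(Y)}{1-\beta\,\kappa_2(Y)}. \tag{3.4}
$$

*Then $\widetilde X,\widetilde D,\widetilde Y$ have rank $r$, and the minimum 2-norm solutions $x_0=A^\dagger b$ and $\widetilde x_0=(\widetilde X\widetilde D\widetilde Y)^\dagger\,\widetilde b$ satisfy*

$$
\|\widetilde x_0-x_0\|_2\le\eta\,\|x_0\|_2+(1+\eta)\,\xi\,\|A^\dagger\|_2\|b\|_2. \tag{3.5}
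$$

*Proof.* The ranks follow from $\rho<1$ and from Lemma 3.1 applied to $X$ and to $Y^*$. By (2.1) for the perturbed factors, $\widetilde x_0=\widetilde Y^\dagger\widetilde D^{-1}z$ with $z=\widetilde X^\dagger\widetilde b$. Set $w=Y^\dagger D^{-1}z$.

First, (2.1) gives $w-x_0=A^\dagger f$, where

$$
f=X(z-X^\dagger b)=X(\widetilde X^\dagger-X^\dagger)b+X\widetilde X^\dagger(\widetilde b-b).
$$

By Lemma 3.1 for $X$, we have $\|f\|_2\le\xi\|b\|_2$.

Second, $z=DYw$ and $w=Y^\dagger Yw$, so

$$
\widetilde x_0-w=(\widetilde Y^\dagger-Y^\dagger)Y\,w+(\widetilde Y^\dagger Y)\,Y^\dagger(\widetilde D^{-1}D-I)Y\,w.
$$

The diagonal matrix $\widetilde D^{-1}D-I$ has norm at most $\rho/(1-\rho)$. Lemma 3.1 for $Y^*$ bounds the norms of $(\widetilde Y^\dagger-Y^\dagger)Y$ and $\widetilde Y^\dagger Y$, and we obtain $\|\widetilde x_0-w\|_2\le\eta\|w\|_2$.

Hence $\|\widetilde x_0-x_0\|_2\le\eta\|w\|_2+\|A^\dagger f\|_2\le\eta\|x_0\|_2+(1+\eta)\|A^\dagger f\|_2$, which gives (3.5). $\square$

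For $x_0\ne0$, and to first order in $\alpha,\beta,\rho,\epsilon$, the bound (3.5) reads

$$
\frac{\|\widetilde x_0-x_0\|_2}{\|x_0\|_2}\le(\sqrt2\,\beta+\rho)\,\kappa_2(Y)+\big(\epsilon+\sqrt2\,\alpha\,\kappa_2(X)\big)\frac{\|A^\dagger\|_2\|b\|_2}{\|x_0\|_2}+\text{higher order terms}. \tag{3.6}
$$

This is the bound of [1, Theorem 4.2], with $\rho$ in place of $\sqrt2\,\rho$. The hypotheses of that theorem are $\alpha\kappa_2(X)<1$ and $[\beta+\rho(1+\beta)]\kappa_2(Y)<1$, and they imply (3.3).

The multiplicative bound [1, Theorem 4.1] is also a special case, although we do not need it. For $\widetilde A=(I+E)A(I+F)$ with $\|E\|_2,\|F\|_2<1$, take a compact singular value decomposition as the RRD. Then apply (3.6) with $\widetilde X=(I+E)X$, $\widetilde Y=Y(I+F)$, $\alpha=\|E\|_2$, $\beta=\|F\|_2$, and $\rho=0$.

## 4. Algorithm and error analysis

The method to be analyzed is the following.

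**Algorithm 4.1** ([1, Algorithm 5.1]). Input: $A\in\mathbb C^{m\times n}$ and $b\in\mathbb C^m$. Output: $\widehat x_0$.

- `Step 1`. Obtain an accurate RRD $\widehat X,\widehat D,\widehat Y$ of $A$.
- `Step 2`. Solve $\min_x\|b-\widehat Xx\|_2$ by Householder QR factorization, with result $\widehat x_1$.
- `Step 3`. Solve $\widehat Dx=\widehat x_1$ by division, with result $\widehat x_2$.
- `Step 4`. Solve $\widehat Yx=\widehat x_2$ by the Q method, with result $\widehat x_0$.

The next result is [1, Theorem 5.2], with a finite bound added in part (c). In [1], the factors 3 in (4.1) are absorbed into the unspecified constant of $\widetilde\gamma_k$. We display them because we have fixed $c$. Conditions (5.2) and (5.3) of [1], read with the constant $3c$, imply (4.1).

**Theorem 4.2.** *Suppose that the factors computed in* `Step 1` *satisfy (2.2) and (2.3), and that*

$$
3\max\{\kappa_2(X),\kappa_2(Y)\}\sqrt r\,\widetilde\gamma_{r\max\{m,n\}}<1,\qquad 3\,\kappa_2(Y)\,nr^2\,\widetilde\gamma_n<1. \tag{4.1}
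$$

*Put*

$$
\begin{aligned}
\alpha&=\mathtt up+\sqrt r\,\widetilde\gamma_{mr}(1+\mathtt up), &\qquad \rho&=\mathtt up+\widetilde\gamma_1(1+\mathtt up),\\
\beta&=\mathtt up+\sqrt r\,\widetilde\gamma_{nr}(1+\mathtt up), & \epsilon&=\widetilde\gamma_{mr}.
\end{aligned}
$$

*Then the output $\widehat x_0$ of Algorithm 4.1 is the exact minimum 2-norm solution of a problem $\min_x\|\widetilde b-\widetilde X\widetilde D\widetilde Yx\|_2$, and the following hold.*

(a) *With respect to the computed factors, $\widetilde X=\widehat X+\Delta\widehat X$, $\widetilde D=\widehat D+\Delta\widehat D$, $\widetilde Y=\widehat Y+\Delta\widehat Y$, and $\widetilde b=b+\Delta b$, where, for $j=1,\dots,r$,*

$$
\begin{aligned}
\|\Delta\widehat X(:,j)\|_2&\le\widetilde\gamma_{mr}\|\widehat X(:,j)\|_2, &\qquad |\Delta\widehat D|&\le\widetilde\gamma_1|\widehat D|,\\
\|\Delta\widehat Y(j,:)\|_2&\le\widetilde\gamma_{nr}\|\widehat Y(j,:)\|_2, & \|\Delta b\|_2&\le\widetilde\gamma_{mr}\|b\|_2.
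\end{aligned}
$$

(b) *With respect to the exact factors, the bounds (3.2) hold with the above $\alpha,\beta,\rho,\epsilon$.*

(c) *With $x_0=A^\dagger b$ and $\xi,\eta$ given by (3.4),*

$$
\|\widehat x_0-x_0\|_2\le\eta\,\|x_0\|_2+(1+\eta)\,\xi\,\|A^\dagger\|_2\|b\|_2. \tag{4.2}
$$

*In particular, if $x_0\neq0$, then $\widehat x_0$ satisfies (3.6), and*

$$
\frac{\|\widehat x_0-x_0\|_2}{\|x_0\|_2}\le3c\,\mathtt u\left[p_y\,\kappa_2(Y)+p_x\,\kappa_2(X)\frac{\|A^\dagger\|_2\|b\|_2}{\|x_0\|_2}\right]+O(\mathtt u^2), \tag{4.3}
$$

*where $p_x=p+mr^{3/2}$ and $p_y=p+nr^{3/2}$.*

*Proof.* The backward errors are collected as in [1]. We first check that (B1)–(B3) apply. By (2.3), $\mathtt up<1/2$, so $\widehat D$ is nonsingular and $\|\widehat Y\|_2\le\frac32\|Y\|_2$. Inequality (3.1) with $\theta=1/2$, applied to $X$ and to $Y^*$, shows that $\widehat X$ and $\widehat Y$ have rank $r$ and that $\|\widehat Y^\dagger\|_2\le2\|Y^\dagger\|_2$. Thus

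$$
\|\,|\widehat Y^\dagger|\,|\widehat Y|\,\|_2\le\|\widehat Y^\dagger\|_F\|\widehat Y\|_F\le3r\,\kappa_2(Y),
$$

and the hypothesis of (B3) follows from (4.1).

Applied to `Steps 2–4`, the results (B1)–(B3) provide $\widetilde X,\widetilde b,\widetilde D,\widetilde Y$ with the bounds in (a). These imply

$$
\|\Delta\widehat X\|_2\le\widetilde\gamma_{mr}\|\widehat X\|_F\le\sqrt r\,\widetilde\gamma_{mr}(1+\mathtt up)\|X\|_2.
$$

In the same way, $\|\Delta\widehat Y\|_2\le\sqrt r\,\widetilde\gamma_{nr}(1+\mathtt up)\|Y\|_2$ and $|\Delta\widehat D|\le\widetilde\gamma_1(1+\mathtt up)|D|$. Adding the errors (2.2) proves (b).

By (2.3) and (4.1), each of $\alpha\kappa_2(X)$, $\beta\kappa_2(Y)$, and $\rho$ is less than $\frac12+\frac13\cdot\frac32=1$. So Theorem 3.2 applies, and $\widetilde X,\widetilde D,\widetilde Y$ have rank $r$. The conclusions of (B1)–(B3) therefore read

$$
\widehat x_1=\widetilde X^\dagger\widetilde b,\qquad\widehat x_2=\widetilde D^{-1}\widehat x_1,\qquad\widehat x_0=\widetilde Y^\dagger\widehat x_2.
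$$

By (2.1), $\widehat x_0=(\widetilde X\widetilde D\widetilde Y)^\dagger\,\widetilde b$, as asserted, and (4.2) is (3.5).

Finally, $\alpha,\epsilon\le c\,\mathtt u\,p_x+O(\mathtt u^2)$ and $\beta,\rho\le c\,\mathtt u\,p_y+O(\mathtt u^2)$. Since $\kappa_2(X)\ge1$ and $1+\sqrt2<3$, substitution in (3.6) gives (4.3). $\square$

The numbers $\xi$ and $\eta$ do not depend on $D$ or $b$. Hence (4.2) also shows that no factor $\kappa_2(A)$ is hidden in the higher order terms of (4.3).

## 5. Conclusions

The error theorem of [1] follows from the standard backward errors of three solves, the identity $Y^\dagger D^{-1}=A^\dagger X$, and two applications of one full rank estimate. The formulas for perturbed pseudo-inverses in [1, 2] have other uses, notably for large perturbations, but this theorem does not require them.

The proof also explains the form of (1.1). Under the hypotheses of Theorem 4.2, the computed solution lies within relative distance $\eta$ of $w=A^\dagger(b+f)$, where $\|f\|_2\le\xi\|b\|_2$. This is a mixed forward-backward error result in the sense of [5, Section 1.5], with no perturbation of $A$. The factor $\|A^\dagger\|_2\|b\|_2/\|x_0\|_2$ appears because it is the condition number of $x_0$ with respect to $b$ alone.

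## REFERENCES

[1] N. Castro-González, J. Ceballos, F. M. Dopico, and J. M. Molera, *Accurate solution of structured least squares problems via rank-revealing decompositions*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1112–1128.

[2] N. Castro-González, F. M. Dopico, and J. M. Molera, *Multiplicative perturbation theory of the Moore–Penrose inverse and the least squares problem*, Linear Algebra Appl., 503 (2016), pp. 1–25.

[3] J. Demmel, M. Gu, S. Eisenstat, I. Slapničar, K. Veselić, and Z. Drmač, *Computing the singular value decomposition with high relative accuracy*, Linear Algebra Appl., 299 (1999), pp. 21–80.

[4] F. M. Dopico and J. M. Molera, *Accurate solution of structured linear systems via rank-revealing decompositions*, IMA J. Numer. Anal., 32 (2012), pp. 1096–1116.

[5] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, PA, 2002.

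[6] P.-Å. Wedin, *Perturbation theory for pseudo-inverses*, BIT, 13 (1973), pp. 217–232.

[7] Q. Ye, *Preconditioning for accurate solutions of linear systems and eigenvalue problems*, arXiv:1705.04340, 2017.
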